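# Label Dependence in Micro-Averaged Multilabel Classification on Finite Test Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Koyejo, Natarajan, Ravikumar and Dhillon showed that a micro-averaged linear-fractional metric is maximized, at the population level, by thresholding the label marginals. We determine how far this extends to the expected score on $N$ independent test examples, by studying rules that know the exact conditional law of every set of at most $k$ labels.

For a family of linear-fractional metrics that includes Hamming, $F$-measure and Jaccard, and for label density bounded below, we prove a dichotomy. If the denominator of the metric does not involve the true labels, marginals suffice for every $N$. Otherwise, with a fixed number $M$ of labels, the minimax regret is $\Theta(N^{-k})$ for every $k<M$.

We then take the worst case over the number of labels. Let $\rho\le 1/2$ be a lower bound on the ratio of the mean size of a label set to its largest size, and let $\lambda=N\rho\ge 8$. For $F$-measures the minimax regret has order $(4\lambda)^{-k}/k$, uniformly over $k\le\sqrt\lambda$. For $F$-measures and Jaccard, its logarithm is asymptotic to $-\min\{k\ln\lambda,\ N\ln\frac1{1-\rho}\}$ as $\lambda\to\infty$, uniformly over all $k$.

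## 1 Introduction

A basic modeling decision in multilabel classification is how much of the dependence between labels to represent. Koyejo et al. [9] gave a simple answer for micro-averaged linear-fractional metrics: an optimal classifier compares the conditional probability of each label with one shared threshold. Their theorem concerns empirical utility maximization (EUM), in which the metric is applied to the population confusion matrix. They also defined the decision-theoretic (DTA) utility, the expected score on a test set of size $N$, and left its general analysis open.

At $N=1$, marginals are known to be insufficient [3, 14]. At $N=\infty$, they are sufficient [9]. In between, one might hope that a corrected threshold, or some use of pairwise correlations, becomes exactly optimal once $N$ is large. We show that this fails for the $F$-measure, the Jaccard index and many related metrics, and we measure the failure. We give the learner all conditional marginals of order at most $k$ and unlimited computation, so its regret is due only to the dependence it has not seen.

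Our first result is a dichotomy for the family (1) below, with $M$ fixed and the label density bounded below. Either marginals suffice for every $N$, or the minimax regret is $\Theta(N^{-k})$ for each $k<M$. In the second case, the classifier of [9] has the best possible rate among rules that use only marginals. Each further order of dependence gains exactly one power of $N$, and exact optimality needs all $M$ orders.

Our second result treats $F$-measures and the Jaccard index when the number of labels is unrestricted and $k$ may grow with $N$. The governing quantity is $\lambda$, the expected number of positive labels in the test set divided by the largest size of a label set. For $k\le\sqrt\lambda$, each order of dependence divides the regret by about $4\lambda$. The gain in the exponent stops when $k$ is of order $\lambda/\ln\lambda$. The lower bounds hold even against the best shared-threshold classifier, so low-order marginals do not determine even the best threshold.

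### 1.1 Related Work

For binary classification, Ye et al. [17] proved that EUM and DTA agree asymptotically for the $F$-measure. Dembczyński et al. [4] gave rates of order $N^{-1/2}$, up to logarithms, for more general metrics. Schultheis et al. [13] gave $N^{-1/2}$ approximations for multilabel utilities that are sums over labels, which depend only on marginals. Later work on general multilabel metrics [12, 15] follows [9] in using EUM.

For $N=1$, Dembczyński et al. [3] showed that $M^2+1$ parameters determine the optimal $F$-measure prediction. These parameters involve the total number of positive labels, so they are not low-order marginals. Waegeman et al. [14] showed that assuming independent labels can give regret close to 1. Zhang [18, 19] bounded from below the dimension of calibrated convex surrogates for $F_1$ and Jaccard. We know of no earlier lower bound on the cost of ignoring label dependence as a function of $N$.

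Our tools are classical. The delta method already suggests that a moment of order $k+1$ affects a smooth function of a sample mean at order $N^{-k}$ [6]. We use Lindeberg-type replacement and Chebyshev approximation of $1/x$ for upper bounds, and moment matching [10, 16] for lower bounds. Distributions with equal low-order marginals are studied in [1, 11]. The contribution here is to show that the effect forces wrong *decisions*, to identify the metrics for which it does, and to find its size uniformly in $M$ and $k$.

## 2 A Framework for Finite Test Sets

Let $\mathbb P$ be a distribution of $(X,Y)$ on $\mathcal X\times\{0,1\}^M$, where $\mathcal X$ has at least two points. Write $|y|=\sum_m y_m$. A test set consists of $N$ iid draws from $\mathbb P$. Let TP, FP, FN and TN be the confusion counts, summed over all $NM$ entries. We study the micro-averaged metrics

$$
\Psi=1-\frac AD,\qquad A=\alpha\,\mathrm{FP}+\beta\,\mathrm{FN},\qquad D=b_{11}\mathrm{TP}+b_{10}\mathrm{FP}+b_{01}\mathrm{FN}+b_{00}\mathrm{TN}, \tag{1}
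$$

where $0<\alpha\le b_{10}$, $0<\beta\le b_{01}$, $b_{11}>0$, $b_{00}\ge0$ and $0/0=0$. These are linear-fractional metrics [8, 9] that lie in $[0,1]$ and equal 1 exactly when no error is made. Put $b=\min(b_{11},b_{01})$ and $B=\max_{i,j}b_{ij}$. Note that $D$ is at least $b$ times the number of positive labels in the test set.

**Examples.** Setting all coefficients to 1 gives Hamming accuracy. The family also contains the Tversky indices

$$
\Psi=\frac{\mathrm{TP}}{\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}},\qquad 0<\alpha,\beta\le1\le\alpha+\beta. \tag{2}
$$

The weighted $F$-measures are the case $\alpha+\beta=1$, and the Jaccard index is the case $\alpha=\beta=1$.

As in [9], a *classifier* is a measurable map $\mathbf f:\mathcal X\to\{0,1\}^M$. Its DTA and EUM utilities are

$$
\mathcal U_N(\mathbf f;\mathbb P)=1-\mathrm E[A/D],\qquad \mathcal U(\mathbf f;\mathbb P)=1-\mathrm E[A]/\mathrm E[D].
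$$

Its *regret* is $\sup_{\mathbf g}\mathcal U_N(\mathbf g;\mathbb P)-\mathcal U_N(\mathbf f;\mathbb P)$. A *batch classifier*, as in [4, 17], sees all $N$ test instances before predicting. The batch version of regret uses batch classifiers in both terms.

**Remark 1.** *The other two averages of [9] raise no question about $N$. A macro-averaged DTA utility is a sum of terms that each involve one label, so it depends only on marginals. An instance-averaged DTA utility equals $\mathcal U_1$ for every $N$.*

### 2.1 A Framework for Rules of Bounded Order

Two distributions are *$k$-equivalent* if they have the same law of $X$ and, for every set $J$ of at most $k$ labels, the same conditional law of $(Y_m)_{m\in J}$ given $X$. Throughout, $k\ge1$. An *order-$k$ rule* assigns a possibly random classifier to each equivalence class.

For $1\le L\le M$ and $\rho\in(0,1)$, let

$$
\mathcal P(M,L,\rho)=\{\mathbb P:\ |Y|\le L\text{ almost surely},\ \ \mathrm E|Y|\ge\rho L\},\qquad \lambda=N\rho .
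$$

When $L=M$, the only restriction is that the label density is at least $\rho$. Define

$$
R_k(N,\rho;M,L)=\inf_{\text{order-}k\text{ rules}}\ \sup_{\mathbb P\in\mathcal P(M,L,\rho)}\mathrm E[\text{regret}],\qquad R_k(N,\rho)=\sup_{L\le M}R_k(N,\rho;M,L).
$$

The last supremum is over both $L$ and $M$. A rule may depend on $\Psi,N,\rho,M$ and $L$.

## 3 Characterizing the Minimax Regret

We first record what the classifier of [9] achieves. The following is the classical bias bound for a ratio estimator [2, 7], adapted to our setting.

**Proposition 1.** *For a metric (1), any $\mathbb P\in\mathcal P(M,M,\rho)$ and any classifier $\mathbf f$,*

$$
|\mathcal U_N(\mathbf f;\mathbb P)-\mathcal U(\mathbf f;\mathbb P)|\le \frac{2B}{b\lambda}.
$$

*Hence an EUM-optimal classifier has regret at most $4B/(b\lambda)$.*

The next theorem shows how much this rate can be improved.

**Theorem 2.** *Let $\Psi$ be a metric (1).*

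1. *If $b_{11}=b_{10}$ and $b_{01}=b_{00}$, then $R_1(N,\rho)=0$ for all $N$ and $\rho$.*
2. *Otherwise, for all $1\le k<M$ and $\rho\in(0,1)$, there are $c,C>0$ such that, for all sufficiently large $N$,*
$$
c\,N^{-k}\le R_k(N,\rho;M,M)\le C\,(N\rho)^{-k}.
$$
*The constant $C$ depends only on $\Psi$ and $k$. The constant $c$ may also depend on $M$ and $\rho$.*

See Appendix A.2 for the proof. The first case says that $D$ is determined by the predictions. This is stronger than having an EUM threshold that does not depend on $\mathbb P$, the condition in Remark 2 of [9]. For example, $(\mathrm{TP}+\mathrm{TN})/(\mathrm{TP}+\mathrm{TN}+2\mathrm{FP}+2\mathrm{FN})$ is an increasing function of Hamming accuracy and has the same EUM-optimal classifiers. It nevertheless falls in the second case.

For the metrics (2), we can also find the dependence on $k$ and $\rho$.

**Theorem 3.** *Let $\Psi$ be a metric (2), and let $\rho\le1/2$. The following hold for ordinary regret and for batch regret, with constants $c,C>0$ that depend only on $\Psi$.*

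1. *If $\lambda\ge8$ and $k\le\sqrt\lambda$, then*
$$
\frac{c\,(4\lambda)^{-k}}{1+(1-\beta+\rho)k}\ \le\ R_k(N,\rho)\ \le\ \frac{C\,(4\lambda)^{-k}}{1+(1-\beta)k}.
$$
*The lower bound holds for all $k\le\lambda/2$.*
2. *For all $k$ and $N$, $\ R_k(N,\rho)\ge c\,(1-\rho)^N$.*
3. *As $\lambda\to\infty$, uniformly in $k$ and $\rho$,*
$$
\ln\frac1{R_k(N,\rho)}=(1+o(1))\,\min\Big\{k\ln\lambda,\ N\ln\frac1{1-\rho}\Big\}.
$$

See Appendix A.3 for the proof. For a weighted $F$-measure, both sides in part 1 have order $(4\lambda)^{-k}/k$. For Jaccard, both have order $(4\lambda)^{-k}$ when $k\le1/\rho$, and in general they differ by a factor of order $1+\rho k$. Since $\lambda\le N\ln\frac1{1-\rho}\le2\lambda$, the two terms in part 3 cross at $k=\Theta(\lambda/\ln\lambda)$.

**Remark 2.** *The examples behind Theorem 3 have three groups of labels: sure labels, borderline labels, and labels too rare to be worth predicting. Only the dependence within the third group is hidden. It changes the fluctuations of $D$, and these decide whether the second group should be predicted. Both choices are shared-threshold classifiers. The lower bounds therefore hold even if the rule may return a batch classifier and is compared only with the best shared threshold.*

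## 4 A Plug-in Rule That Attains the Upper Bounds

The upper bounds need no careful guess about the missing dependence. Any completion of the known marginals will do.

---

**Algorithm 1:** Plug-in rule of order $k$

**Input:** the law of $X$ and the conditional marginals of order at most $k$.

1. Choose any $\mathbb Q\in\mathcal P(M,L,\rho)$ that agrees with the input.
2. Return a classifier, or a batch classifier, that maximizes $\mathcal U_N(\cdot\,;\mathbb Q)$ to within an arbitrarily small error.

---

**Theorem 4.** *Let $\Psi$ be a metric (1), and let $\mathbb P,\mathbb Q\in\mathcal P(M,L,\rho)$ be $k$-equivalent. Let $\epsilon$ be the supremum of $|\mathcal U_N(\mathbf f;\mathbb P)-\mathcal U_N(\mathbf f;\mathbb Q)|$ over batch classifiers. Then:*

1. *$\epsilon\le C(\Psi,k)\,\lambda^{-k}$.*
2. *If $\rho\le1/2$, then $\epsilon\le\exp\big(-(1-o(1))\min\{k\ln\lambda,\,N\ln\frac1{1-\rho}\}\big)$ as $\lambda\to\infty$. The $o(1)$ depends only on $\Psi$ and $\lambda$.*
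3. *If $\Psi$ has the form (2), $\lambda\ge8$ and $k\le\sqrt\lambda$, then $\epsilon\le C(\Psi)\,(4\lambda)^{-k}/(1+(1-\beta)k)$.*

See Appendix A.4 for the proof. Algorithm 1 has regret at most $2\epsilon$ plus its optimization error, which gives the upper bounds in Theorems 2 and 3.

When $L=M$ and $k=1$, one may take the labels to be conditionally independent under $\mathbb Q$. Thus the independence assumption, which can cost almost everything at $N=1$ [14], costs $O(1/(N\rho))$ under micro-averaging, whatever the number of labels and their dependence.

## 5 Conclusions and Future Work

Within the family (1), the sufficiency of marginals proved in [9] holds on all finite test sets only when the denominator ignores the true labels. For the other metrics, the shared threshold is the first step of a strict hierarchy, in which order $k$ gives regret $\Theta(N^{-k})$. For $F$-measures and Jaccard with arbitrarily many labels, the exponent stops improving at an order comparable to $\lambda/\ln\lambda$.

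Several questions remain. Theorem 3 takes a supremum over $M$ and $L$, and we have not determined how many labels are needed to approach it. A factor $1+\rho k$ is open for Jaccard. Finally, Algorithm 1 assumes exact marginals and need not be computationally efficient.

## References

[1] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.

[2] W. G. Cochran. *Sampling Techniques*. Wiley, 1977.

[3] K. Dembczyński, W. Waegeman, W. Cheng and E. Hüllermeier. An exact algorithm for F-measure maximization. NIPS, 2011.

[4] K. Dembczyński, W. Kotłowski, O. Koyejo and N. Natarajan. Consistency analysis for binary classification revisited. ICML, 2017.

[5] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[6] P. Hall. *The Bootstrap and Edgeworth Expansion*. Springer, 1992.

[7] H. O. Hartley and A. Ross. Unbiased ratio estimators. *Nature*, 1954.

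[8] O. Koyejo, N. Natarajan, P. Ravikumar and I. S. Dhillon. Consistent binary classification with generalized performance metrics. NIPS, 2014.

[9] O. Koyejo, N. Natarajan, P. Ravikumar and I. S. Dhillon. Consistent multilabel classification. NIPS, 2015.

[10] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[11] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[12] M. Mohri and Y. Zhong. Principled algorithms for optimizing generalized metrics in multi-label learning. arXiv:2605.28767, 2026.

[13] E. Schultheis, M. Wydmuch, W. Kotłowski, R. Babbar and K. Dembczyński. Generalized test utilities for long-tail performance in extreme multi-label classification. NeurIPS, 2023.

[14] W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng and E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. *JMLR*, 2014.

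[15] X. Wang, R. Li, B. Yan and O. Koyejo. Consistent classification with generalized metrics. arXiv:1908.09057, 2019.

[16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

[17] N. Ye, K. M. A. Chai, W. S. Lee and H. L. Chieu. Optimizing F-measures: a tale of two approaches. ICML, 2012.

[18] M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026.

[19] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

## Appendix A: Proofs

Throughout, $\varphi=A/D\in[0,1]$ denotes the test loss. For an entry with prediction $i\in\{0,1\}$, changing its label from 0 to 1 changes $A$ by $e_i$ and $D$ by $s_i$, where

$$
e_1=-\alpha,\qquad e_0=\beta,\qquad s_i=b_{i1}-b_{i0}.
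$$

So for fixed predictions, $A$ and $D$ are affine in the labels, with slopes at most $B$ in absolute value.

### A.1 Proof of Proposition 1

Let $\bar D=\mathrm ED\ge b\lambda M$ and $\ell=\mathrm EA/\bar D$. Since $\varphi D=A$,

$$
(\varphi-\ell)\bar D=(A-\ell D)-(\varphi-\ell)(D-\bar D). \tag{3}
$$

The contributions $A_n,D_n$ of one example satisfy $|A_n-\ell D_n|\le D_n\le BM$. Hence the centered sums $A-\ell D$ and $D-\bar D$ each have second moment at most $BM\bar D$. Since $|\varphi-\ell|\le1$, (3) gives $\|\varphi-\ell\|_2\le2\sqrt{BM/\bar D}$. Taking expectations in (3) and applying Cauchy–Schwarz,

$$
|\mathrm E\varphi-\ell|\le\frac{\|\varphi-\ell\|_2\,\|D-\bar D\|_2}{\bar D}\le\frac{2BM}{\bar D}\le\frac{2B}{b\lambda}.
$$

The regret bound follows by applying this to the EUM-optimal classifier and to its competitor. ∎

### A.2 Proof of Theorem 2

In case 1 we have $s_0=s_1=0$. Given the instances, $\varphi$ is then affine in the labels, so marginals determine $\mathcal U_N$. In case 2 the upper bound follows from Theorem 4. It remains to prove the lower bound when $(s_0,s_1)\ne(0,0)$.

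**Step 1: a nonzero coefficient.** For $j\in\{0,1\}$, put

$$
\chi_j=-(\alpha+\beta)s_j+k\,e_j(s_1-s_0).
$$

There is a $j$ with $s_j\chi_j\ne0$:

- If $s_0=0$, then $\chi_1=-(\alpha+\beta+k\alpha)s_1\neq0$.
- If $s_1=0$, then $\chi_0=-(\alpha+\beta+k\beta)s_0\ne0$.
- If $s_0=s_1$, then $\chi_0=-(\alpha+\beta)s_0\ne0$.
- Otherwise $s_0s_1\neq0$ and $\chi_1-\chi_0=-(k+1)(\alpha+\beta)(s_1-s_0)\ne0$.

Fix such a $j$.

**Step 2: the distributions.** Let $p_0=\alpha/(\alpha+\beta)$. Predicting a label lowers the expectation of $A$ exactly when its probability exceeds $p_0$. Fix $q\in(0,1)$, with $q>p_0$ if $j=1$ and $q<p_0$ if $j=0$. Fix a compact interval $I\subset(0,1)$ with $p_0$ in its interior.

For $p\in I$, $|t|\le t_0$ and $0<w\le\min(1-\rho,1/4)$, define $\mathbb P_{p,t}$ as follows. With probability $1-w$, $X=x_0$ and all labels are 1. With probability $w$, $X=x_1$, the labels after the first $k+1$ are 0, and the first $k+1$ labels equal $y$ with probability

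$$
\big(\mathrm{Ber}(p)\otimes\mathrm{Ber}(q)^{\otimes k}\big)(y)+t\,(-1)^{k+1-|y|}.
$$

Here $t_0>0$ is small enough that these numbers are always nonnegative. The last term sums to zero over any one coordinate. So for fixed $p$, these distributions are $k$-equivalent. They all lie in $\mathcal P(M,M,\rho)$.

**Step 3: two contenders.** For $i\in\{0,1\}$, let $\mathbf f^i$ predict all labels at $x_0$. At $x_1$, let it predict $i$ for label 1, $j$ for labels $2,\dots,k+1$, and 0 for the rest. Let $\ell(\mathbf f,p)=1-\mathcal U(\mathbf f;\mathbb P_{p,t})$, which does not depend on $t$.

A classifier that errs at $x_0$ has $\ell\ge(1-w)\beta/(BM)$. Every other classifier has, uniformly in $p$,

$$
\ell(\mathbf f,p)=\frac{w}{b_{11}M}\,\mathrm E[A_1\mid X=x_1]+O(w^2),
$$

where $A_1$ is the contribution of one example to $A$. This conditional expectation is a sum over labels. For small $w$, it follows that:

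(a) There is $c_1>0$ such that every $\mathbf f\notin\{\mathbf f^0,\mathbf f^1\}$ has $\ell(\mathbf f,p)\ge\min_i\ell(\mathbf f^i,p)+c_1$ on $I$.

(b) The difference $\ell(\mathbf f^1,p)-\ell(\mathbf f^0,p)$ has strictly opposite signs at the two ends of $I$.

Write $(i_1,\dots,i_{k+1})=(i,j,\dots,j)$. Let $\bar D_i(p)$ be the expected contribution of one example to $D$ under $\mathbf f^i$, and define

$$
H_i(p)=\frac{(-1)^kk!}{\bar D_i(p)^{k+1}}\sum_{m=1}^{k+1}\big(e_{i_m}-\ell(\mathbf f^i,p)\,s_{i_m}\big)\prod_{m'\ne m}s_{i_{m'}} .
$$

As $w\to0$, we have $\ell(\mathbf f^i,p)\to0$ and $\bar D_i(p)\to b_{11}M$, uniformly on $I$. So $H_1-H_0$ tends uniformly to $(-1)^kk!\,(b_{11}M)^{-k-1}s_j^{k-1}\chi_j\ne0$. Fix $w$ so small that (a) and (b) hold and $H_1-H_0$ is bounded away from zero on $I$.

**Step 4: the effect of $t$.** Let $\ell_N(\mathbf f,p,t)=1-\mathcal U_N(\mathbf f;\mathbb P_{p,t})$. This is a polynomial in $p$ and $t$. By the product rule,

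$$
\partial_t\,\ell_N(\mathbf f^i,p,t)=Nw\ \mathrm E\sum_{y\in\{0,1\}^{k+1}}(-1)^{k+1-|y|}\,\frac{A(y)}{D(y)},
$$

where the first test example is set to $(x_1,y)$ and the others are random.

Except with probability exponentially small in $N$, at least $N/2$ of the other instances equal $x_0$. On that event $D(y)\ge b_{11}MN/2$ throughout $[0,1]^{k+1}$. The alternating sum is then the integral over this cube of

$$
\partial_1\cdots\partial_{k+1}\frac AD=\frac{(-1)^kk!}{D^{k+1}}\sum_{m=1}^{k+1}\Big(e_{i_m}-\frac AD\,s_{i_m}\Big)\prod_{m'\ne m}s_{i_{m'}},
$$

which is $O(N^{-k-1})$. Off the event, the alternating sum is at most $2^{k+1}$ in absolute value. By Chebyshev's inequality, $D/N\to\bar D_i(p)$ and $A/D\to\ell(\mathbf f^i,p)$ in probability, uniformly in $y,p,t$. Therefore

$$
N^k\,\partial_t\,\ell_N(\mathbf f^i,p,t)\to wH_i(p)\qquad\text{uniformly in }p\text{ and }t. \tag{4}
$$

**Step 5: a forced error.** Put $d_N(p,t)=\ell_N(\mathbf f^1,p,t)-\ell_N(\mathbf f^0,p,t)$. By Proposition 1, (b) and continuity, for large $N$ there is $p_N\in I$ with $d_N(p_N,t_0)=-d_N(p_N,-t_0)$. Integrating (4) over $t$ shows that both numbers have absolute value at least $c_2N^{-k}$, for some $c_2>0$.

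So each of $\mathbf f^0$ and $\mathbf f^1$ has regret at least $c_2N^{-k}$ under one of $\mathbb P_{p_N,\pm t_0}$. By (a) and Proposition 1, every other classifier has regret at least $c_1/2$ under both. An order-$k$ rule has the same output distribution in the two cases. For large $N$, its expected regret in one of them is at least $c_2N^{-k}/2$. ∎

### A.3 Proof of Theorem 3

The upper bounds on $R_k$ follow from Theorem 4. Both lower bounds use the following reduction to real random variables.

**Lemma 5.** *Let $a,r>0$ with $\zeta=1-a-r>0$. Let $\nu_+$ and $\nu_-$ be finitely supported laws on $[0,\zeta]$ with the same first $k$ moments and with mean $\mu\ge\rho-a-r$. Let $\bar Z$ be the average of $N$ iid draws from $\nu_\pm$. For $y>0$, put*

$$
m_\pm(y)=\mathrm E_\pm\frac1{y+\bar Z},\qquad m=\frac{m_++m_-}2,\qquad m_\Delta=m_+-m_- .
$$

*Let $y_0=a/\beta+r$, and let $y_1>y_0$ solve $(a+r)\,m(y_1)=a\,m(y_0)$. Then, for ordinary and batch regret,*

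$$
R_k(N,\rho)\ge\frac{|a\,m_\Delta(y_0)-(a+r)\,m_\Delta(y_1)|}{4\beta}.
$$

**Proof.** The function $m$ is continuous and strictly decreases to 0, so $y_1$ exists and is unique. Since $y\,m(y)$ is nondecreasing,

$$
a\,m(y_0)<a\,m(a/\beta)\le(a+r)\,m\big((a+r)/\beta\big).
$$

Thus $y_1>(a+r)/\beta$, and we can define $\sigma>r$ by $\beta y_1=a+r+\alpha(\sigma-r)$.

*The distributions.* Let $X$ be constant and let $L$ be large. There are three independent groups of labels.

- There are $\lceil aL\rceil$ *sure* labels, which are always 1.
- There are $\lceil\sigma L\rceil$ *borderline* labels. A uniformly random subset of $\lceil rL\rceil$ of them is positive.
- There are $L$ blocks, each of $L'=L-\lceil aL\rceil-\lceil rL\rceil$ *rare* labels. Choose one block uniformly and draw $Z\sim\nu_\pm$. Each label of that block is 1 independently with probability $Z/\zeta$. The other blocks are 0.

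Clearly $|Y|\le L$. Since $L'/L\le\zeta$,

$$
\mathrm E|Y|/L=1-(L'/L)(1-\mu/\zeta)\ge1-\zeta+\mu\ge\rho .
$$

A nonempty set $J$ of rare labels is all positive with probability $L^{-1}\mathrm E(Z/\zeta)^{|J|}$ if it lies in one block, and with probability 0 otherwise. By inclusion-exclusion, the two distributions are $k$-equivalent.

*The utility of a prediction.* Since $X$ is constant, a batch classifier is a fixed prediction matrix. Predicting a missed sure label adds 1 to TP and $1-\beta$ to $D$, so it cannot lower $\Psi=\mathrm{TP}/D$.

Now suppose that $h\ge1$ rare entries are predicted. In expectation at most $h/L$ of them are correct. Predicting them does not lower $D$, and it forces $D\ge\alpha h$. So these predictions raise the expected utility by at most $1/(\alpha L)$.

Up to this error, we may assume that all sure entries and no rare entries are predicted, together with a fraction $\theta$ of the borderline entries. The number of correctly predicted borderline entries has variance $O(NL)$. So does the number of positive rare entries, given the draws of $Z$. As $L\to\infty$, uniformly over prediction matrices,

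$$
\frac{(\mathrm{TP},\mathrm{FP},\mathrm{FN})}{NL}-\big(a+\theta r,\ \theta(\sigma-r),\ (1-\theta)r+\bar Z\big)\to0
$$

in probability. Since $D/(NL)\ge a$, the expected utility is $V_\pm(\theta)+o(1)$, where

$$
V_\pm(\theta)=\frac{a+\theta r}{\beta}\ m_\pm\big((1-\theta)y_0+\theta y_1\big).
$$

For large $L$, the choices $\theta=0$ and $\theta=1$ are ordinary classifiers with a shared threshold.

*No intermediate choice serves both distributions.* By the choice of $y_1$,

$$
V_+(0)-V_+(1)=V_-(1)-V_-(0)=\gamma,\qquad \gamma=\frac{a\,m_\Delta(y_0)-(a+r)\,m_\Delta(y_1)}{2\beta}.
$$

Exchanging the two laws if necessary, assume $\gamma\ge0$. Cauchy–Schwarz gives $2(m_\pm')^2\le m_\pm m_\pm''$, so $1/m_\pm$ is concave. Hence, for $0<\theta<1$,

$$
V_\pm(\theta)\le\frac{(1-\theta)a+\theta(a+r)}{\beta\big[(1-\theta)/m_\pm(y_0)+\theta/m_\pm(y_1)\big]}=(1-\omega_\pm)V_\pm(0)+\omega_\pm V_\pm(1),
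$$

where

$$
\frac{\omega_\pm}{1-\omega_\pm}=\frac{\theta}{1-\theta}\cdot\frac{a+r}a\cdot\frac{V_\pm(0)}{V_\pm(1)}.
$$

For $\theta\in\{0,1\}$, take $\omega_\pm=\theta$. Since $\gamma\ge0$, we have $\omega_+\ge\omega_-$. Therefore

$$
[V_+(0)-V_+(\theta)]+[V_-(1)-V_-(\theta)]\ge\omega_+\gamma+(1-\omega_-)\gamma\ge\gamma .
$$

So the two regrets of any prediction matrix sum to at least $\gamma-o(1)$. Averaging over the output of an order-$k$ rule and letting $L\to\infty$ gives $R_k(N,\rho)\ge\gamma/2$. ∎

**Lower bound in part 1.** Assume $k\le\lambda/2$. Set

$$
\kappa=1+(1-\beta+\rho)k,\qquad K=\frac{2000}\beta,\qquad a=\frac{\rho}{2K\kappa},\qquad r=(K-1)a,\qquad \mu=\rho-a-r .
$$

Then $a+r=\rho/(2\kappa)$, $\ \mu\in[\rho/2,\rho]$ and $\kappa\le3k$. Also $w=2\mu/\zeta$ is at most 1, because $\rho\le1/2$.

Let $\Theta_+$ be uniform on $\{2\pi j/(k+1):0\le j\le k\}$, and let $\Theta_-=\Theta_++\pi/(k+1)$. Under $\nu_\pm$, let $Z=\zeta(1+\cos\Theta_\pm)/2$ with probability $w$, and $Z=0$ otherwise.

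We have $\mathrm E\cos(l\Theta_\pm)=0$ for $1\le l\le k$, and $\mathrm E\cos((k+1)\Theta_\pm)=\pm1$. So the first $k$ moments of $\nu_\pm$ agree, and the mean is $\mu$. The coefficient of $\cos((k+1)\Theta)$ in $\cos^{k+1}\Theta$ is $2^{-k}$. Hence the moments of order $k+1$ differ by

$$
\Delta=w\,\zeta^{k+1}4^{-k}=2\mu\,\zeta^k4^{-k}\ge\rho\,4^{-k}/2,
$$

where we used $\zeta^k\ge1-k\rho/(2\kappa)\ge1/2$.

The signed measure $\nu_+-\nu_-$ is supported on $k+2$ points and annihilates polynomials of degree at most $k$. It is therefore $\Delta$ times the divided difference on those points. By the mean value theorem for divided differences [5], every $g\in C^{k+1}[0,1]$ satisfies

$$
\int g\,d(\nu_+-\nu_-)=\Delta\,\frac{g^{(k+1)}(\xi)}{(k+1)!}\qquad\text{for some }\xi\in[0,1].
$$

Pass from $m_+(y)$ to $m_-(y)$ by replacing the $N$ draws one at a time. At each step, apply this formula to $g(z)=1/(y+Z'+z/N)$, where $Z'$ is the sum of the other draws divided by $N$. All $N$ differences have sign $(-1)^{k+1}$. Since $Z'\ge0$ and $\mathrm EZ'\le\mu$, Jensen's inequality gives

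$$
\frac{\Delta N^{-k}}{(y+\mu+1/N)^{k+2}}\le|m_\Delta(y)|\le\frac{\Delta N^{-k}}{y^{k+2}}. \tag{5}
$$

We use the left inequality at $y_0$ and the right one at $y_1$. Put $v=y_0+\mu+1/N$. Then

$$
v=\rho\Big(1+\frac{1-\beta}{4000\kappa}+\frac1\lambda\Big)\le\rho\Big(1+\frac1k\Big),
$$

so $v\le2\rho$ and $v^{k+2}\le8\rho^{k+2}$.

Since $\operatorname{Var}Z\le\mu$, Chebyshev's inequality gives $\Pr(\bar Z<\mu/2)\le4/(N\mu)\le8/\lambda$. Together with $y_0\ge\rho/(2\kappa)$, this gives

$$
m(y_0)\le\frac2\mu+\frac8{\lambda y_0}\le\frac{28}\rho .
$$

By Jensen's inequality, $1/(y_1+\mu)\le m(y_1)=m(y_0)/K$. Hence $y_1\ge K\rho/56\ge Kv/112$, and so $K(v/y_1)^{k+2}\le112^3/K^2\le1/2$. Lemma 5 and (5) now give

$$
R_k(N,\rho)\ge\frac a{8\beta}\cdot\frac{\Delta N^{-k}}{v^{k+2}}\ge\frac{(4\lambda)^{-k}}{512000\,\kappa}.
$$

**Part 2.** Fix $N$ and $k$, and let $a=r=\varepsilon\to0$. Consider the divided difference on the nodes $0,\varepsilon,\frac1{2k},\frac2{2k},\dots,\frac12$. Its weight at a node $z$ is $\prod_{z'\ne z}(z-z')^{-1}$, and it annihilates polynomials of degree at most $k$. The weights at 0 and $\varepsilon$ have opposite signs and order $1/\varepsilon$. The others are bounded.

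Normalizing its positive and negative parts gives two laws with the same first $k$ moments. Name them so that $\nu'_+(\{0\})\to1$ and $\nu'_-(\{\varepsilon\})\to1$. Let $\nu_\pm$ put mass $\rho$ at $\zeta$ and follow $\nu_\pm'$ otherwise. Its mean is at least $\rho\zeta\ge\rho-2\varepsilon$, so Lemma 5 applies.

With probability $q=(1-\rho)^N$, no draw equals $\zeta$. Otherwise $\bar Z/\varepsilon\to\infty$. So, locally uniformly in $z>0$,

$$
\varepsilon\,m_+(\varepsilon z)\to\frac qz,\qquad\varepsilon\,m_-(\varepsilon z)\to\frac q{z+1}.
$$

Let $F(z)=1/z+1/(z+1)$, which is strictly decreasing. We have $y_0/\varepsilon=z_0=1+1/\beta$. Also $y_1/\varepsilon\to z_1$, where $z_1>z_0$ solves $2F(z_1)=F(z_0)$. Since $1/z-1/(z+1)=F(z)/(2z+1)$, Lemma 5 gives in the limit

$$
R_k(N,\rho)\ge\frac{F(z_0)}{4\beta}\Big(\frac1{2z_0+1}-\frac1{2z_1+1}\Big)(1-\rho)^N .
$$

The coefficient is positive and depends only on $\beta$.

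**Part 3.** Let $\Lambda=N\ln\frac1{1-\rho}\in[\lambda,2\lambda]$. Part 2 gives $\ln(1/R_k)\le\Lambda+O(1)$. For $k\le\lambda/2$, part 1 gives $\ln(1/R_k)\le k\ln\lambda+O(k)$. For $k>\lambda/2$ and large $\lambda$, the minimum in the statement equals $\Lambda$. The reverse inequality follows from part 2 of Theorem 4. ∎

### A.4 Proof of Theorem 4

We first approximate the loss by a polynomial in the labels of one example.

**Lemma 6.** *Let $A$ and $D$ be affine functions on a set $\mathcal Y\subset\mathbb R^M$ containing 0. Suppose that $D(\mathcal Y)\subset[d,d+W]$ with $d,W>0$, and let $\varphi=A/D$. There is a polynomial $\Pi$ of degree at most $k$ such that, on $\mathcal Y$,*

$$
|\varphi(y)-\Pi(y)|\le2\Big(\frac W{4d}\Big)^k\,|\varphi(y)-\varphi(0)|.
$$

**Proof.** Let $T_k$ be the Chebyshev polynomial of degree $k$, and put

$$
h(v)=\frac{T_k(1+2(d-v)/W)}{T_k(1+2d/W)}.
$$

We have $|T_k|\le1$ on $[-1,1]$, and $T_k(z)\ge\frac12(z+\sqrt{z^2-1})^k$ for $z\ge1$. So $|h|\le2(W/4d)^k$ on $[d,d+W]$. Since $h(0)=1$, the function $(1-h(v))/v$ is a polynomial of degree $k-1$. Thus

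$$
\Pi=\varphi(0)+\big(A-\varphi(0)D\big)\,\frac{1-h(D)}D
$$

has degree at most $k$, and $\varphi-\Pi=(\varphi-\varphi(0))\,h(D)$. ∎

**A general bound.** Let $\rho'=\mathrm E|Y|/L\ge\rho$, which is the same under $\mathbb P$ and $\mathbb Q$, and let $\lambda'=N\rho'$. Fix a batch classifier and a number $u\ge1$.

Draw the test set from $\mathbb P_t=t\mathbb P+(1-t)\mathbb Q$, where $t\in[0,1]$. Let $S_n$ be the number of positive labels outside example $n$, divided by $L$. It is a sum of $N-1$ independent variables in $[0,1]$, each with mean $\rho'$. So for $\theta\ge0$,

$$
\mathrm E\,e^{-\theta S_n}\le\big(1-\rho'(1-e^{-\theta})\big)^{N-1}\le e^{-(\lambda'-1)(1-e^{-\theta})}. \tag{6}
$$

In particular $\Pr(S_n<u)\le\tau(u)$, where $\tau(u)=\inf_{\theta\ge0}e^{\theta u}(1-\rho'(1-e^{-\theta}))^{N-1}$.

Let $\tilde\varphi=A/\max(D,bL)$. It equals $\varphi$ whenever some $S_n\ge1$. Replacing $\varphi$ by $\tilde\varphi$ therefore changes each expected loss by at most $\tau(u)$.

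Let $\tilde\varphi_n(y)$ be the value of $\tilde\varphi$ when the labels of example $n$ are replaced by $y$. Draw fresh labels $Y_n'\sim\mathbb P(\cdot\mid X_n)$ and $Y_n''\sim\mathbb Q(\cdot\mid X_n)$. They are independent of $S_n$. By the product rule,

$$
\frac d{dt}\,\mathrm E_t\,\tilde\varphi=\sum_{n=1}^N\mathrm E\big[\tilde\varphi_n(Y'_n)-\tilde\varphi_n(Y''_n)\big].
$$

Condition on all instances and on the labels outside example $n$. By $k$-equivalence, we may subtract from $\tilde\varphi_n$ any polynomial of degree at most $k$.

- If $S_n<u$, subtract $\tilde\varphi_n(0)$. The remainder is at most $2B|y|/(bL)$ in absolute value.
- If $S_n\ge u$, then $\tilde\varphi_n$ is the true loss. Subtract the polynomial of Lemma 6, with $\mathcal Y=\{y\in\{0,1\}^M:|y|\le L\}$. Call the absolute remainder $\varepsilon_n(y)$.

Set $\varepsilon_n=0$ when $S_n<u$. Integrating over $t$,

$$
|\mathcal U_N(\mathbf f;\mathbb P)-\mathcal U_N(\mathbf f;\mathbb Q)|\le\Big(2+\frac{4B\lambda'}b\Big)\tau(u)+\mathcal E,\qquad \mathcal E=\sup_t\sum_n\mathrm E\big[\varepsilon_n(Y'_n)+\varepsilon_n(Y''_n)\big]. \tag{7}
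$$

When $S_n\ge u$, Lemma 6 applies with $d=\min_{\mathcal Y}D\ge bLu$ and $W=2BL$. Also $|\tilde\varphi_n(y)-\tilde\varphi_n(0)|\le2B|y|/(bLu)$. Hence

$$
\mathcal E\le\frac{8B\lambda'}{bu}\Big(\frac B{2bu}\Big)^k. \tag{8}
$$

**Part 1.** We may assume $\lambda\ge2$, since $\epsilon\le1$. Take $u=\lambda'/2$. Setting $\theta=1$ in (6) gives $\tau(u)\le e^{1-\lambda'/8}$. So (7) and (8) give $\epsilon\le C(\Psi,k)(\lambda')^{-k}\le C(\Psi,k)\lambda^{-k}$.

**Part 2.** Take $u=\lambda'/\ln\lambda'$ and $\theta=\ln\ln\lambda'$. By (8), $\mathcal E\le\exp(-(1-o(1))\,k\ln\lambda')$. By convexity of $-\ln(1-x)$, and because $\rho\le1/2$,

$$
-\ln\big(1-\rho'(1-e^{-\theta})\big)\ge-\frac{\rho'}\rho\ln\big(1-\rho(1-e^{-\theta})\big)\ge(1-o(1))\,\frac{\rho'}\rho\ln\frac1{1-\rho}.
$$

Let $\Lambda=N\ln\frac1{1-\rho}\ge\lambda$. The logarithm of the first term in (7) is at most

$$
o(\lambda')-(1-o(1))\,\frac{\lambda'}{\lambda}\,\Lambda\le-(1-o(1))\,\Lambda .
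$$

Adding the two terms proves part 2.

**Part 3.** Take $u=\lambda'/2$. Since $k\le\sqrt{\lambda'}$, the first term in (7) is $O(\lambda'e^{-\lambda'/8})=O\big((4\lambda')^{-k}/(1+k)\big)$. To bound $\mathcal E$, we show that an absolute constant $C_0$ satisfies

$$
\mathrm E\max_n\big(S_n^{-j}\,[\![S_n\ge u]\!]\big)\le C_0(\lambda')^{-j},\qquad j\in\{k,k+1\}. \tag{9}
$$

Put $V=S_1-1$. Since $|S_n-S_1|\le1$, the event $S_n\ge u$ implies $S_n\ge V\ge u-2\ge\lambda'/4$. In that case $(\lambda'/V)^j\le1+e^{\theta(\lambda'-V)}$, where $\theta=4j/\lambda'\le8/\sqrt{\lambda'}$. By (6) and $1-e^{-\theta}\ge\theta-\theta^2/2$,

$$
\mathrm E\,e^{\theta(\lambda'-V)}\le\exp(2\theta+\lambda'\theta^2/2).
$$

The right side is bounded by an absolute constant, which proves (9).

Let $G_n$ be the number of positive predictions for example $n$. Put $G=\sum_nG_n$ and $g=(1-\beta)G/(\beta L)$. For a metric (2), the slopes $s_1=1-\alpha$ and $s_0=\beta$ lie in $[0,\beta]$. So Lemma 6 applies with $d=D(0)$ and $W=\beta L$. Moreover $D=\beta(\mathrm{TP}+\mathrm{FN})+(1-\beta)\mathrm{TP}+\alpha\,\mathrm{FP}$ and $\alpha\ge1-\beta$, so

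$$
d\ge\beta L\,(S_n+g).
$$

Replacing the zero label vector by $y$ raises TP by at most $\min(|y|,G_n)$ and raises $D$ by at most $\beta|y|$. At $y=0$, we have $\Psi\le\min(1,G/d)$. Thus, when $S_n\ge u$,

$$
\varepsilon_n(y)\le\frac{2\cdot4^{-k}}{(S_n+g)^k}\cdot\frac{\min(|y|,G_n)+\beta|y|\min(1,G/d)}d . \tag{10}
$$

Taking the first entry of each minimum gives $\varepsilon_n(y)\le(4/\beta)\,4^{-k}(|y|/L)\,S_n^{-k-1}$. By independence and (9), $\mathcal E\le(8C_0/\beta)(4\lambda')^{-k}$.

If $\beta<1$, take instead the second entry of each minimum. We may assume $G>0$, since otherwise (10) vanishes. Using $(S+g)^{j+1}\ge(j+1)S^jg$,

$$
\varepsilon_n(y)\le\frac{2\cdot4^{-k}}{1-\beta}\Big[\frac{G_n}G\,\frac g{(S_n+g)^{k+1}}+\frac{|y|}L\,\frac g{(S_n+g)^{k+2}}\Big]\le\frac{2\cdot4^{-k}}{(1-\beta)k}\Big[\frac{G_n}G\,S_n^{-k}+\frac{|y|}L\,S_n^{-k-1}\Big].
$$

The weights $G_n/G$ sum to 1, and $Y_n',Y_n''$ are independent of $S_n$. So (9) gives

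$$
\mathcal E\le\frac{8C_0\,(4\lambda')^{-k}}{(1-\beta)k}.
$$

Taking the smaller of the two bounds on $\mathcal E$, and using $\lambda'\ge\lambda$, proves part 3. ∎
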